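# The Nonparametric Decision-Target Frontier under Informative Label Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parametric models, a sample with informatively missing labels can train a better classifier than a fully labelled sample, and the ordering can change with the deployment loss. We determine what remains of this phenomenon when the posterior is nonparametric and the missing-label probability is an unknown function $g$ of the posterior. For two classes and at least two features, the local minimax efficiency of partial relative to complete classification at decision threshold $t$ is exactly
$$1-g(t)+\frac{t(1-t)g'(t)^2}{g(t)\{1-g(t)\}}.$$
It does not depend on the feature distribution, the dimension or the smoothness, and it can be approached without knowing $g$. Every smooth mechanism that vanishes as the class becomes certain therefore produces decision-target reversal. For the standard mechanism, the direction of the reversal is opposite to the Gaussian one. With $K$ classes, $p$ features and a finite-action loss, we prove a dichotomy under nondegeneracy conditions on the posterior. An unknown mechanism is as useful as a known one if $p\ge K$ or if it is as smooth as the posterior. Otherwise the missingness indicators have no first-order value. Under zero–one loss, no smooth label-symmetric mechanism is favourable.

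**Index Terms:** Informative label missingness, decision-target reversal, nonparametric classification, minimax efficiency, adaptation.

## 1 Introduction

Training labels are often withheld for the cases that are hardest to classify. Such labels can be missing at random in the sense of Rubin [1] while the mechanism remains nonignorable, since it depends on the class probabilities being estimated. Ahfock and McLachlan [2] showed for two Gaussian classes that the missingness indicators can be worth more than the lost labels. Partial classification (PC) then has smaller asymptotic error than complete classification (CC). Here, as in that work, CC observes every label but no missingness indicator.

The effect has since been explained through information decompositions [3], [4]. It has also been found in exponential, Weibull and factor-analytic mixtures [5]–[7]. Setoudehtazangi and McLachlan [8] observed that it depends on the loss. In their Gaussian example, PC wins at moderate cost ratios and loses at extreme ones. They named this *decision-target reversal*, and called the set of losses at which the experiments tie the *decision-target frontier*.

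These analyses fit finite-dimensional models to both the classes and the mechanism. They leave open whether the advantage comes from the missingness itself or from the rigidity of the fitted model. Nonparametric missing-response theory does not settle the question. It treats the mechanism as unrelated to the regression function, and then discarding incomplete cases is efficient [9], [10].

We retain only the structural assumption that the missing-label probability is some function $g$ of the posterior, which we call the *link*. In binary problems, PC is then favourable at threshold $t$ exactly when
$$t(1-t)g'(t)^2>g(t)^2\{1-g(t)\}.$$
Favourable missingness thus survives without any parametric model. It fails, however, wherever $g'(t)=0$. For symmetric mechanisms this includes equal costs, the case for which the effect was discovered.

The main obstacle is that a change in the missing-label probability may reflect a change in either the posterior or the link. When $p\ge K$, each posterior value occurs along a whole submanifold of features, and pooling along it separates the two explanations. When $p<K$, a rough link can conceal the least favourable changes in the posterior. We identify the smoothness at which this stops being possible.

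Rate results such as [11] cannot distinguish the two experiments, so we work with exact constants. The tools for this are classical: boundary expansions of excess risk [4], [8], [12], Pinsker's method [13], its treatment through the van Trees inequality [14], [15], and split-sample one-step estimation [16]. The contributions here are the comparison of the experiments and the removal of the unknown link.

Section 2 defines the risk. Section 3 treats two classes, Section 4 treats general losses, and Section 5 discusses limitations. Proofs are collected in the supplementary sections.

## 2 Nonparametric deployment risk

Let $Y$ have density $f$ on $\mathcal Y=[0,1]^p$, where $p\ge2$, and let $Z\in\{1,\dots,K\}$. The posterior vector $\tau(y)$ lies in the open simplex, whose tangent space is $\mathbb T=\{u\in\mathbb R^K:\sum_ku_k=0\}$. The missingness indicator satisfies
$$M\perp Z\mid Y,\qquad \Pr(M=1\mid Y)=g\{\tau(Y)\}\in(0,1).\tag{1}$$
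CC observes $n$ independent copies of $(Y,Z)$, and PC observes $n$ independent copies of $\{Y,M,(1-M)Z\}$.

For a finite loss matrix $(C_{ak})$, put $\rho_a(t)=\sum_kC_{ak}t_k$. The excess risk of a rule $\widehat a$ is
$$R_C(\widehat a)-R_C^*=\int\Big[\rho_{\widehat a(y)}\{\tau(y)\}-\min_a\rho_a\{\tau(y)\}\Big]f(y)\,dy.$$

A *centre* is a $C^\infty$ triple $\theta_0=(\tau_0,g_0,f_0)$ with $f_0>0$. Put $G^0_{ab}=(\rho_a-\rho_b)\circ\tau_0$. Let $\Gamma_{ab}$ be the set where the distinct actions $a$ and $b$ are both optimal under $\tau_0$, and let $\Gamma=\bigcup\Gamma_{ab}$. The centre is *regular* if

- $\nabla G^0_{ab}\ne0$ on $\Gamma_{ab}$;
- $\Gamma$ has positive surface measure;
- almost every point of $\Gamma$ is interior to $\mathcal Y$ and has exactly two optimal actions.

Fix integers $m\ge2$ and $s\ge1$, and a constant $Q>0$. Let $\mathcal P_\delta$ consist of the triples $(\tau,g,f)$ with
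$$
\begin{gathered}
\|\tau-\tau_0\|_{C^1}+\|g-g_0\|_{C^1}+\|f-f_0\|_\infty\le\delta,\\
\int|D^m(\tau-\tau_0)|^2\le Q,\qquad \|g-g_0\|_{C^s}\le1,\qquad \|f-f_0\|_{C^m}\le1 .
\end{gathered}
$$
Here $|D^mu|^2$ sums the squares of all ordered $m$th partial derivatives, and we call its integral the *energy* of $u$. Norms of links are taken on a fixed compact convex neighbourhood of $\tau_0(\mathcal Y)$ in the open simplex.

Put $\alpha=p/(2m-1)$ and
$$\mathfrak M_n(\delta)=n^{1/(1+\alpha)}\inf_{\widehat a}\sup_{\mathcal P_\delta}E\{R_C(\widehat a)-R_C^*\},$$
where the infimum is over all learning rules. An experiment has *risk constant* $\mathcal R$ if $\liminf_n\mathfrak M_n(\delta)$ and $\limsup_n\mathfrak M_n(\delta)$ both tend to $\mathcal R$ as $\delta\downarrow0$. The quantity
$$\mathrm{ARE}=(\mathcal R_{\rm CC}/\mathcal R_{\rm PC})^{1+\alpha}$$
is the limiting number of fully labelled observations that one PC observation is worth. PC is *favourable* if $\mathrm{ARE}>1$.

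The radius $\delta$ stays fixed as $n\to\infty$, so the link must be learned. Proposition 4 below also removes all knowledge of the centre.

## 3 Informative label missingness with an unknown link

Take $K=2$ and regard $g$ as a function of $\tau_1$. With error costs $C_{12},C_{21}>0$, the Bayes rule selects class 1 when $\tau_1\ge t=C_{12}/(C_{12}+C_{21})$.

**Theorem 1.** *For every regular centre and all $p\ge2$, $m\ge2$, $s\ge1$ and $Q>0$, both risk constants exist, and*
$$\mathrm{ARE}=e(t):=1-g_0(t)+\frac{t(1-t)g_0'(t)^2}{g_0(t)\{1-g_0(t)\}}.\tag{2}$$
*The value is the same if the link is known.*

Supplementary Section S6 derives this from Theorem 3. The term $1-g_0(t)$ is the efficiency of the labelled cases alone, and the remaining term comes from the indicators. In the parametric theory, the indicator information is reduced by a nuisance adjustment [4], [8]. No reduction occurs in (2), even when the nuisance ranges over a $C^1$ ball and the posterior is much smoother.

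### 3.1 Universality of the target-sensitive regime

**Theorem 2.** *Suppose that $g_0(t)\to0$ as $t\to0$ and as $t\to1$. Then $e<1$ at every maximizer of $g_0$, while $e>1$ at thresholds arbitrarily close to $0$ and to $1$.*

*If $g_0(t)=\operatorname{expit}(\xi_0+\xi_1r^2)$, with $r=\operatorname{logit}t=\log(C_{12}/C_{21})$ and $\xi_1<0$, then $e<1$ for $|r|<r_*$ and $e>1$ for $|r|>r_*$. Here $r_*$ is the unique positive root of*
$$16\,\xi_1^2r^2\cosh^2(r/2)\{1-\operatorname{expit}(\xi_0+\xi_1r^2)\}=1.\tag{3}$$

See Supplementary Section S6 for the proof. Reversal thus occurs whenever the posterior crosses the relevant thresholds regularly. Unlike the existence theorem of [8], this requires no steepness of the mechanism.

For $\xi_0=-0.206813$ and $\xi_1=-0.25$, the one-dimensional Gaussian calculation in [8] favours PC exactly for cost ratios between $0.214$ and $4.665$. For the same link, (3) gives $\exp(r_*)\approx2.99$, and the pattern is inverted.

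| Cost ratio (or its reciprocal) | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Preferred in the Gaussian model [8] | PC | PC | CC | CC | CC |
| Nonparametric efficiency (2) | 0.55 | 0.71 | 1.68 | 3.17 | 4.54 |

Agreement-defined availability gives a second example. Suppose that $N\ge2$ raters vote independently according to the posterior, and that the reference label is released only if they agree. Then $g_0(t)=1-t^N-(1-t)^N$. The efficiency is $2^{1-N}$ at equal costs and tends to $N+1$ at extreme costs.

## 4 Extension to multiclass finite-action losses

Define three information forms on $\mathbb T$:
$$u^\top J_{\rm CC}(t)u=\sum_k\frac{u_k^2}{t_k},\qquad J_{\rm IG}=(1-g_0)J_{\rm CC},\qquad J_{\rm PC}=J_{\rm IG}+\frac{\nabla g_0\nabla g_0^\top}{g_0(1-g_0)}.$$
They give the conditional Fisher information about $\tau(Y)$ with complete labels, with the indicators ignored, and with a known link.

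For $c\in\mathbb T$ and positive definite $\Sigma$, let
$$\Psi(c,\Sigma)=\min_{\kappa:\mathbb R^p\to\mathbb T}\left\{\int\kappa^\top\Sigma\kappa\,\frac{d\omega}{(2\pi)^p}:\ \sup_{\omega'}\int\frac{|c-\kappa(\omega)|^2}{|\omega|^{2m}}\frac{d\omega_p}{2\pi}\le1\right\},\tag{4}$$
where $\omega=(\omega',\omega_p)$. This is the least variance of a linear smoother subject to a bound on its bias along a hyperplane. It is monotone and homogeneous of degree one in $\Sigma$, and hence continuous in $\Sigma$.

Let $c_{ab}\in\mathbb T$ be the gradient of $\rho_a-\rho_b$, and put $w=f_0/(2|\nabla G^0_{ab}|)$ on $\Gamma_{ab}$. Set
$$
\begin{aligned}
\mathcal V(J)&=\sum_{a<b}\int_{\Gamma_{ab}}\frac{w^{1+\alpha}}{f_0}\,\Psi\{c_{ab},J(\tau_0)^{-1}\}\,dS,\\
\mathcal R(J)&=(1+\alpha)(Q/\alpha)^{\alpha/(1+\alpha)}\,\mathcal V(J)^{1/(1+\alpha)} .
\end{aligned}
$$

**Theorem 3.** *At a regular centre, $\mathcal R_{\rm CC}=\mathcal R(J_{\rm CC})$. For PC, the lower and upper limits defining the risk constant lie between $\mathcal R(J_{\rm PC})$ and $\mathcal R(J_{\rm IG})$, whether or not the link is known. For an unknown link:*

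*(a) If $p\ge K$ and $D\tau_0$ has rank $K-1$ on $\Gamma$, then $\mathcal R_{\rm PC}=\mathcal R(J_{\rm PC})$ for every $s\ge1$.*

*(b) If $s\ge m$, then $\mathcal R_{\rm PC}=\mathcal R(J_{\rm PC})$ for all $p\ge2$ and $K$.*

*(c) If $p<K$, $s<m$ and $\tau_0$ is an embedding, then $\mathcal R_{\rm PC}=\mathcal R(J_{\rm IG})$.*

The proof occupies Supplementary Sections S1–S4. In cases (a) and (b), the decision-target frontier consists of the losses with $\mathcal V(J_{\rm PC})=\mathcal V(J_{\rm CC})$. In case (c), CC is strictly better for every loss at which the centre is regular.

**Proposition 4.** *Given $m$, $Q$, the loss and $\eta>0$, there is a single sequence of PC rules with the following property. At every regular centre satisfying the hypothesis of (a), and in particular at every regular binary centre,*
$$\lim_{\delta\downarrow0}\limsup_n\ n^{1/(1+\alpha)}\sup_{\mathcal P_\delta}E\{R_C(\widehat a)-R_C^*\}\le(1+\eta)\mathcal R(J_{\rm PC}).$$

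**Corollary 5.** *Under zero–one loss, suppose that the centre is regular and $g_0$ is invariant under permutations of the classes. Then $\mathcal R_{\rm PC}=\mathcal R(J_{\rm IG})>\mathcal R_{\rm CC}$, even if the link is known.*

These are proved in Supplementary Sections S5 and S6. The corollary covers every smooth function of the posterior entropy or the Gini index, however steep.

## 5 Discussion

Parametric assumptions are not needed for informative missingness to be favourable, but they affect the losses for which it is favourable. A parametric model carries information from the slopes of the link to a distant decision boundary. A smoothness assumption permits this only over a vanishing distance. The gain then disappears under zero–one loss with a symmetric link, while it can be large at asymmetric costs.

The comparison is asymptotic and minimax, with $m$ and $Q$ given. It does not assert dominance at a fixed distribution or sample size. Features are bounded and at least two-dimensional. Links with kinks or jumps are excluded, and differentiability is essential to the proof of Corollary 5. Finally, (1) remains a substantive assumption: the results do not cover an annotator whose abstention depends on the features in other ways.

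# Supplementary Material

## S1 Two lemmas for a flat boundary

Write $y=(x,z)\in\mathbb R^{p-1}\times\mathbb R$ and $\langle F\rangle=(2\pi)^{-1}\int F\,d\omega_p$. Fix $c\ne0$ and $\Sigma$, and let $\Psi=\Psi(c,\Sigma)$. For $\nu\ge0$, put
$$\varphi_\nu(\omega)=\Sigma(\nu I+|\omega|^{2m}\Sigma)^{-1}c.$$
The quantity $\langle|\omega|^{2m}|\varphi_\nu|^2\rangle$ is continuous in $(\omega',\nu)\ne(0,0)$ and decreases strictly to zero in $\nu$. At $\nu=0$ it is a positive multiple of $|\omega'|^{1-2m}$. Let $\nu(\omega')$ be the least $\nu$ at which it is at most one. This function is continuous, even, compactly supported and positive at zero. Put
$$\varphi=\varphi_{\nu(\omega')},\qquad \kappa=c-|\omega|^{2m}\varphi=\nu\Sigma^{-1}\varphi,\qquad \iota=\langle\varphi^\top\Sigma^{-1}\varphi\rangle .$$
Then $\varphi$ is continuous and $O\{(1+|\omega|)^{-2m}\}$.

At each $\omega\ne0$, the vector $\kappa$ minimizes $\kappa^\top\Sigma\kappa+\nu|c-\kappa|^2|\omega|^{-2m}$. The constraint in (4) is tight where $\nu>0$, so $\kappa$ solves (4). With integrals taken against $d\omega'/(2\pi)^{p-1}$,
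$$\int\nu^2\iota=\Psi,\qquad \int\nu=\alpha\Psi,\qquad \langle c\cdot\varphi\rangle=1+\nu\iota\ \text{ where }\nu>0.\tag{5}$$
The first and third identities follow by substitution. For the second, integrate the pointwise comparison of $\kappa(\omega)$ with $\kappa(\sigma\omega)$. This gives $\sigma^{-p}\Psi+\sigma^{2m-1}\int\nu\ge\Psi+\int\nu$ for all $\sigma>0$, so the derivative at $\sigma=1$ vanishes.

Convolutions of vector functions use the inner product. The $r$-neighbourhood of a set $\mathcal A$ is written $\mathcal A^{r}$.

**Lemma S1.** *For $\eta>0$ there are $R$, $L$ and a smooth $\mathbb T$-valued kernel $k$, supported in $\{|y|<R\}$, with $\int k^\top\Sigma k\le(1+\eta)\Psi$ and the following property. For $u\in C^1\cap H^m_{\rm loc}$ and $\sigma>0$, the bias $\beta=\sigma^{-p}k(\cdot/\sigma)*u-c\cdot u$ satisfies*
$$
\begin{aligned}
\int_{\mathcal A}\beta(x,z)^2dx&\le(1+\eta)\sigma^{2m-1}\int_{(\mathcal A\times\{z\})^{R\sigma}}|D^mu|^2,\\
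\int_{\mathcal E}|\nabla\beta|^2&\le L\sigma^{2m-2}\int_{\mathcal E^{R\sigma}}|D^mu|^2
\end{aligned}
$$
*for all $z$ and all bounded Borel sets $\mathcal A\subset\mathbb R^{p-1}$ and $\mathcal E\subset\mathbb R^p$.*

*Proof.* By scaling, take $\sigma=1$. Cutting off a fundamental solution gives a compactly supported $F_0$ with $(-\Delta)^mF_0=c\delta_0-k_0$, where $\delta_0$ is the point mass and $k_0\in C_c^\infty$. The continuous function $\varphi-\widehat F_0$ equals $(\widehat k_0-\kappa)|\omega|^{-2m}$.

Consider the two norms $\||\omega|^{2m}\,\cdot\,\|_2$ and $\sup_{\omega'}\langle|\omega|^{2m}|\cdot|^2\rangle^{1/2}$. The function $\widehat k_0$ is Schwartz, while $\kappa=O(|\omega|^{-2m})$ vanishes for large $|\omega'|$. Hence $\varphi-\widehat F_0$ is a limit in both norms of $C_c^\infty$ functions. It is therefore also a limit of Fourier transforms of real functions $F_1\in C_c^\infty$.

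Take $F=F_0+F_1$ and $k=c\delta_0-(-\Delta)^mF\in C_c^\infty$. For a close enough approximation, the variance bound holds and $\sup_{\omega'}\langle|\omega|^{2m}|\widehat F|^2\rangle\le1+\eta$.

For smooth $u$ we have $\beta=\pm\sum_I\partial_IF*\partial_Iu$, summed over ordered $m$-tuples. Since $F$ has compact support, $D^mu$ may be cut off outside the stated neighbourhood. Cauchy–Schwarz in $\omega_p$ and Plancherel's theorem in $\omega'$ then give the first inequality. In particular, $\beta=0$ for polynomials of degree below $m$. Taylor's formula for $\nabla u$ and Minkowski's inequality give the second inequality. Mollification extends both to general $u$. ∎

**Lemma S2.** *For $\eta>0$ there are $T$ and finitely many $U_i\in C_c^m((0,T)^{p-1}\times\mathbb R;\mathbb T)$ such that, with $\mathcal I_{ij}=\int U_i^\top\Sigma^{-1}U_j$ and $\mathbf a_i(x)=c\cdot U_i(x,0)$,*
$$\sum_i\int|D^mU_i|^2\le(1+\eta)T^{p-1}\alpha\Psi,\qquad \int\mathbf a^\top(\mathcal I+I)^{-1}\mathbf a\,dx\ge(1-\eta)T^{p-1}(1+\alpha)\Psi .$$

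*Proof.* Let $\psi_{\omega'}$ be the inverse transform of $\varphi(\omega',\cdot)$. These functions are real, lie in $C^m$, and are uniformly bounded in $H^m$. For each pair $\pm\omega'\ne0$ in $(2\pi/T)\mathbb Z^{p-1}$ with $\nu(\omega')>0$, take
$$(2\nu T^{1-p})^{1/2}\psi_{\omega'}(z)\cos(\omega'\cdot x)$$
and the corresponding sine function. On $(0,T)^{p-1}\times\mathbb R$, each has energy $\nu$, and their matrix $\mathcal I$ is diagonal with entries $\nu\iota$.

Multiply them by $\chi(y/T)$, where $\chi\in C_c^\infty((0,1)^{p-1}\times\mathbb R)$, $0\le\chi\le1$ and $\int\chi(x,0)^2dx>1-\eta/2$. This decreases $\mathcal I$ in the Loewner order. It adds at most $O(1/T)$ to each of the $O(T^{p-1})$ energies. Since $c\cdot\psi_{\omega'}(0)=1+\nu\iota$,
$$\mathbf a^\top(\mathcal I+I)^{-1}\mathbf a\ge\chi(x/T,0)^2\,T^{1-p}\sum_{\omega'\ne0}\nu(1+\nu\iota).$$
Let $T\to\infty$ and apply (5) to the Riemann sums. ∎

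## S2 Localization

Let $J$ be one of the three information forms, and write $\mathcal V=\mathcal V(J)$. Put
$$h=n^{-1/(2m-1+p)},\qquad \varepsilon^2=h^{2m-1}=(nh^p)^{-1}=n^{-1/(1+\alpha)}.$$
With $\lambda_*=(\alpha\mathcal V/Q)^{1/(1+\alpha)}$,
$$\mathcal R(J)=\lambda_*Q+\lambda_*^{-\alpha}\mathcal V=(1+\alpha)\lambda_*^{-\alpha}\mathcal V.\tag{6}$$

Fix $\lambda>0$ and a small $\eta>0$. Consider a point of $\Gamma$, interior to $\mathcal Y$, with exactly two optimal actions $a$ and $b$. Freeze there the values $c=c_{ab}$, $\Sigma=J(\tau_0)^{-1}$, $f_*=f_0$, $\gamma=|\nabla G^0_{ab}|$ and $w$, and apply both lemmas. Use orthonormal coordinates $(x,z)$ centred at the point, with $z$ along $\nabla G_{ab}^0$.

Choose a small ball $\mathcal N$ about the point, with closure interior to $\mathcal Y$, on which:

- every other action is worse than both $a$ and $b$ by a fixed margin;
- the frozen values are accurate within factors $1\pm\eta$;
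- $|\nabla G^0_{ab}-\gamma e_z|\le\eta'\gamma$.

Here $\eta'\le\eta$ may be taken as small as required in terms of the objects chosen at this point.

Vitali's covering theorem gives finitely many disjoint closed balls $B$, centred at such points, whose interiors cover $\Gamma$ up to surface measure $\eta^{p+2}$. Each satisfies $3B\subset\mathcal N$ and can be taken as small as required relative to its $\mathcal N$. Let $D_B$ be the equatorial disc of $B$, and put $h_B=(\lambda/w)^{1/(2m-1)}h$. Then
$$wh_B^{2m-1}=\lambda\varepsilon^2,\qquad \sum_B\frac{|D_B|\,w\Psi}{nf_*h_B^p}=\{\lambda^{-\alpha}\mathcal V+O(\eta)\}\varepsilon^2 .\tag{7}$$

We let $n\to\infty$, then $\delta\downarrow0$, then $\eta\downarrow0$. Constants in $\lesssim$ and $O(\eta)$ do not depend on these three quantities or on the balls. Constants $C_\eta$ may depend on $\eta$ and the balls, but not on $\delta$ or $n$. In each $\mathcal N$, write $G=(\rho_a-\rho_b)\circ\tau=c_0+c\cdot\tau$.

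## S3 Proof of the lower bounds in Theorem 3

**The prior.** Take $\lambda>\lambda_*$. In $B$, the set $\Gamma$ is a smooth graph $z=\zeta_0(x)$ with slope at most $2\eta'$. Fill $(1-\eta)D_B$, up to measure $o(1)$, with disjoint cubes of side $Th_B$. Over the cube with corner $x_l$, set
$$u(x,z)=(nf_*h_B^p)^{-1/2}\sum_i\vartheta_{li}\,U_i\Big(\frac{x-x_l}{h_B},\frac{z-\zeta_0(x)}{h_B}\Big),$$
and let $u$ vanish elsewhere. The $\vartheta_{li}$ are independent, with a smooth compactly supported density of mean zero, variance at most one and Fisher information at most $1+\eta$. A smoothly truncated normal density will do.

Take $\tau=\tau_0+u$, $g=g_0$ and $f=f_0$. For $j\le m$,
$$\|D^ju\|_\infty\le C_\eta h^{m-1/2-j}.\tag{8}$$
By Lemma S2, the chain rule and (7), the expected energy of $u$ is at most $\alpha\lambda^{-1-\alpha}\mathcal V+O(\eta)+o(1)$. This is below $Q$ for small $\eta$. The energy is a sum of $O(h^{1-p})$ independent terms of size $O(h^{p-1})$, so its variance tends to zero because $p\ge2$. Hence the prior probability of $\mathcal P_\delta$ tends to one.

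**Reduction to estimation.** On the vertical chord of $B$ over $x\in(1-\eta)D_B$, the function $G$ increases through a single zero $\zeta(x)$. With $\gamma(x)=\partial_zG^0_{ab}(x,\zeta_0(x))$, (8) gives, uniformly,
$$A(x):=c\cdot u(x,\zeta_0(x))=-\gamma(x)\{\zeta(x)-\zeta_0(x)\}+o(\varepsilon).$$

Given any rule, let $\widehat\zeta(x)$ be the lower endpoint of the chord plus the length on which the rule chooses $a$. On one side of $\zeta$, the rule errs on a set of length at least $|\widehat\zeta-\zeta|$. Its excess risk on the chord is therefore at least $\{1-O(\eta)\}f_*\gamma(\widehat\zeta-\zeta)^2/2$.

Let $\widehat A$ be $-\gamma(x)(\widehat\zeta-\zeta_0)$, clipped to an interval $[-C_\eta\varepsilon,C_\eta\varepsilon]$ containing every possible value of $A$. Then
$$R_C(\widehat a)-R_C^*\ge\{1-O(\eta)\}\sum_Bw\int_{(1-\eta)D_B}(\widehat A-A)^2dx-o(\varepsilon^2).\tag{9}$$
The right side is at most $C_\eta\varepsilon^2$. Parameters outside $\mathcal P_\delta$ thus contribute $o(\varepsilon^2)$ to its prior mean.

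**The information bound.** The van Trees inequality [14] applies to a smooth finite-dimensional model with a compactly supported prior of finite Fisher information. It bounds the Bayes mean squared error for $\mathbf a^\top\vartheta$ below by $\mathbf a^\top(EI_n+I_{\rm prior})^{-1}\mathbf a$.

Here the sample information $I_n$ is block diagonal over the cubes, with blocks at most $\{1+O(\eta)\}\mathcal I$. Apply the inequality at each $x$, and then use Lemma S2 and (7). The mean of the right side of (9) is at least
$$\{(1+\alpha)\lambda^{-\alpha}\mathcal V-O(\eta)-o(1)\}\varepsilon^2.$$
Let $\eta\downarrow0$ and $\lambda\downarrow\lambda_*$. By (6), this proves the lower bound $\mathcal R(J_{\rm CC})$ for CC, and the lower bound $\mathcal R(J_{\rm PC})$ for PC even with a known link.

**Case (c).** Use the same prior, constructed for $J_{\rm IG}$, but let the link vary with $u$. Since $\tau_0$ is an embedding, it has a smooth left inverse $\varpi$ on a neighbourhood of $\tau_0(\mathcal Y)$ in the simplex. Let $\chi$ be a smooth cutoff supported there and equal to one on $\tau_0(\mathcal Y)$. Put
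$$\Theta(t)=t+\chi(t)\,u\{\varpi(t)\}.$$
As $s\le m-1$, (8) shows that $\Theta$ tends to the identity in $C^s$, uniformly over the prior. Thus $\Theta$ is a diffeomorphism of the simplex for large $n$, and $g=g_0\circ\Theta^{-1}$ tends to $g_0$ in $C^s$.

This link is admissible and satisfies $g\circ\tau=g_0\circ\tau_0$. The law of $(Y,M)$ is therefore free of $\vartheta$, and the conditional information is $\{1+o(1)\}J_{\rm IG}(\tau_0)$. The preceding argument now gives the lower bound $\mathcal R(J_{\rm IG})$. ∎

## S4 Proof of the upper bounds in Theorem 3

Take $\lambda=\lambda_*$. Split the sample into parts of sizes $n_1=n_2=\lfloor\eta n\rfloor$ and $n_3=n-2n_1$. All bounds below are uniform over $\mathcal P_\delta$. The Sobolev constraint is used only through the fact that
$$\text{the energy of }\tau\text{ on any set of volume }O(h)\text{ is at most }Q+o(1).\tag{10}$$

### Step 1: Pilot estimates

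Partition $\mathcal Y$ into cubic cells of side $\ell\sim\eta h$. In each cell, regress the unit vectors $e_Z$ of the labelled cases in the first subsample on polynomials of degree below $m$. Call the result $\widetilde\tau$. Its coordinates sum to one. From the same subsample, form a density estimate $\widetilde f$ with a kernel of order $m$ and bandwidth $(\log n/n)^{1/(2m+p)}$.

The density $f\{1-g(\tau)\}$ of labelled features is bounded above and below. By Bernstein's inequality, outside an event of probability $O(n^{-2})$, all normalized cell Gram matrices are uniformly well conditioned and
$$\|\widetilde\tau-\tau\|_\infty\lesssim\delta\ell,\qquad \sup_{\mathcal N}|\widetilde f-f|=O\{(\log n/n)^{m/(2m+p)}\}=o(\varepsilon).\tag{11}$$
For the first bound, $\tau$ is within $O(\delta\ell+\ell^2)$ of an affine function on each cell, and the noise is $O(\varepsilon\sqrt{\log n})=o(\ell)$. The exceptional event adds $O(n^{-2})$ to the risk, and we exclude it from all expectations below.

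Let $P$ be the $L^2$ polynomial projection of $\tau$ on a cell. The Gram bound and the contraction property of least squares give $E\|\widetilde\tau-P\|_2^2\lesssim\|\tau-P\|_2^2+1/n_1$. The Bramble–Hilbert lemma and equivalence of norms on polynomials then yield
$$E\int_{\rm cell}\{|\widetilde\tau-\tau|^2+\ell^2|D(\widetilde\tau-\tau)|^2\}\lesssim\ell^{2m}\int_{\rm cell}|D^m\tau|^2+\frac1{n_1}.\tag{12}$$

### Step 2: Outside the balls

Here we use the Bayes action for $\widetilde\tau$. The part of $\Gamma_{ab}$ outside the interiors of the balls $B$ is compact. Cover it by finitely many small open balls with radii $\sigma_i$ satisfying $\sum\sigma_i^{p-1}\lesssim\eta^{p+2}$. On the double of each, one partial derivative of $G_{ab}=(\rho_a-\rho_b)\circ\tau$ is bounded away from zero.

If $b$ is chosen where $a$ is optimal, then $|G_{ab}|\le|v|\le\ell$, where $v=c_{ab}\cdot(\widetilde\tau-\tau)$. For small $\delta$, compactness places any such point in the cover. The number of cells involved is thus $\lesssim\eta^{p+2}\ell^{1-p}$.

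On a line across such a cell in the direction of that derivative,
$$\int|G_{ab}|1\{|G_{ab}|\le|v|\}\lesssim\sup v^2\lesssim\int(\ell^{-1}v^2+\ell|\nabla v|^2).$$
By (10) and (12), the expected excess risk outside the balls is
$$\lesssim\ell^{2m-1}+\eta^{p+2}/(n_1\ell^p)\lesssim\eta\varepsilon^2.\tag{13}$$

### Step 3: Efficient residuals

Fix $B$. On $\mathcal N$, let $\bar\tau$ be the convolution of $\widetilde\tau$ with a smooth compactly supported kernel of order $m$ at scale $h$. For fixed $H$, the layer $\mathcal L_H=\{y\in\mathcal N:|G(y)|\le Hh\}$ has volume $O(h)$. Equations (10)–(12) give
$$|\bar\tau-\tau|+h|D(\bar\tau-\tau)|\le C_\eta\delta h,\qquad E\int_{\mathcal L_H}|\bar\tau-\tau|^2\le C_\eta h\varepsilon^2.\tag{14}$$

Let $P_g(t)=(g(t),\{1-g(t)\}t)$ list the probabilities of the $K+1$ possible outcomes. Let $\Lambda(t)$ be the matrix with columns $J_{\rm PC}(t)^{-1}\nabla\log P_{g_0,j}(t)$. Then $\Lambda\,DP_{g_0}$ is the identity on $\mathbb T$. With all functions evaluated at $Y$, define
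$$
\begin{aligned}
W&=\Lambda(\tau_0)\{(M,(1-M)e_Z)-P_{g_0}(\bar\tau)\},\\
W^\circ&=(1-M)(e_Z-\bar\tau)/\{1-g_0(\tau_0)\},\\
X&=M-g_0(\bar\tau)-\nabla g_0(\tau_0)\cdot W^\circ .
\end{aligned}
$$
Put $\mu=g-g_0$ and $\mathbf d=\Lambda(\tau_0)(1,-\bar\tau)$. Between $\bar\tau$ and $\tau$, the derivative $DP_g$ is within $O(\delta)$ of $DP_{g_0}(\tau_0)$. The mean value theorem therefore gives
$$
\begin{aligned}
E(W\mid Y)&=\tau-\bar\tau+\mathbf d\,\mu(\bar\tau)+O(\delta|\tau-\bar\tau|),\\
E(W^\circ\mid Y)&=\tau-\bar\tau+O(\delta|\tau-\bar\tau|),\\
E(X\mid Y)&=\mu(\bar\tau)+O(\delta|\tau-\bar\tau|).
\end{aligned}\tag{15}
$$
These expectations are also conditional on the first subsample. The conditional second moments of $W$ and $W^\circ$ are $J_{\rm PC}(\tau_0)^{-1}+O(\delta)$ and $J_{\rm IG}(\tau_0)^{-1}+O(\delta)$.

Thus $W$ has the efficient variance but carries a bias $\mathbf d\,\mu(\bar\tau)$ that does not shrink with $n$. The variable $X$ measures this bias, with the pilot error cancelled by the labelled cases.

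### Step 4: Removing the unknown link

Let $k_B=h_B^{-p}k(\cdot/h_B)$. From the second subsample we construct $\Xi=k_B*(\mathbf d\,\widehat\mu)+N_2$ such that, for fixed $H$ and uniformly for $y\in\frac32B$,
$$
\begin{gathered}
E\int_{\mathcal L_H\cap2B}|\widehat\mu-\mu(\bar\tau)|^2\le\{C_\eta\delta^2+o(1)\}h\varepsilon^2,\\
E\{N_2(y)^2+h^2|\nabla N_2(y)|^2\}=o(\varepsilon^2).
\end{gathered}\tag{16}
$$

*Case (a): pooling along fibres.* Choose a linear map $V:\mathbb R^p\to\mathbb R^{p-K+1}$ such that $(\tau_0,V)$ has invertible derivative at the centre of $B$. If $\mathcal N$ and $\delta$ are small, (14) makes $\Phi=(\bar\tau,V)$ a uniformly bi-Lipschitz diffeomorphism on $\mathcal N$. Its image contains a fixed product neighbourhood $\mathcal O_1\times\mathcal O_2$ of $(\tau_0(0),0)$. Take $B$ small enough that $\bar\tau(2B)\subset\mathcal O_1$.

Let $j$ be the absolute Jacobian of $\Phi$, and let $\chi$ be a bounded probability density on $\mathcal O_2$. Define
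$$
\begin{aligned}
\pi_y(t)&=\int\Big\{\frac{k_B(y-\cdot)\cdot\mathbf d}{j}\Big\}\{\Phi^{-1}(t,v)\}\,dv,\\
\Xi(y)&=\frac1{n_2}\sum_{i:Y_i\in\mathcal N}\pi_y\{\bar\tau(Y_i)\}\,X_i\,\frac{\chi(VY_i)\,j(Y_i)}{\widetilde f(Y_i)},
\end{aligned}
$$
where the first integrand is zero off $\Phi(\mathcal N)$. By a change of variables, the conditional mean of $\Xi(y)$ is
$$\int\pi_y(t)\bar\mu(t)\,dt=[k_B*\{\mathbf d\,\bar\mu(\bar\tau)\}](y),$$
where
$$\bar\mu(t)=\int\chi(v)\,\{(f/\widetilde f)\,E(X\mid Y=\cdot)\}\{\Phi^{-1}(t,v)\}\,dv .$$
Set $\widehat\mu=\bar\mu(\bar\tau)$, and let $N_2$ be the centred part of $\Xi$. By (11), (15) and Jensen's inequality,
$$|\bar\mu(t)-\mu(t)|^2\le C_\eta\delta^2\int\chi(v)\,|\tau-\bar\tau|^2\{\Phi^{-1}(t,v)\}\,dv+o(\varepsilon^2).$$
By (14), every fibre of $\bar\tau$ that meets $\mathcal L_H$ lies in $\mathcal L_{H+2}$. Integrating the last inequality and changing variables back proves the first line of (16).

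Next, $|\pi_y|+h|\nabla_y\pi_y|\le C_\eta h^{1-K}$, and $\pi_y$ is supported in a ball of radius $C_\eta h$. The event that $Y\in\mathcal N$ and $\bar\tau(Y)$ lies in this ball has probability at most $C_\eta h^{K-1}$. The second line of (16) is therefore at most
$$C_\eta h^{1-K}/n=C_\eta h^{p-K+1}\varepsilon^2,$$
which is $o(\varepsilon^2)$ because $p\ge K$.

*Case (b): a smooth link.* Put $h'=h\log^2n$ and
$$\widetilde{\mathcal L}=\{y\in2B:|c_0+c\cdot\bar\tau(y)|\le(H+1)h\}.$$
Then $\mathcal L_H\cap2B\subset\widetilde{\mathcal L}\subset\mathcal L_{H+2}$. This set is covered by $O(h'^{1-p})$ balls of radius $h'$. Since $\bar\tau$ is Lipschitz, its image meets $O(h'^{1-p})$ cells of a grid of mesh $h'$ in the simplex.

Let $\mathcal F$ consist of the functions $1_{\widetilde{\mathcal L}}\,P(\bar\tau)$, where $P$ is a polynomial of degree below $m$ on each such cell. Let $\widehat\mu$ be the truncated least-squares fit of $X1_{\widetilde{\mathcal L}}(Y)$ on $\mathcal F$, and take $N_2=0$.

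For bounded responses, Theorem 11.3 of [17] bounds the expected squared $L^2(P_Y)$ error of this fit by a constant times $\dim\mathcal F\,(1+\log n_2)/n_2$, plus eight times the squared approximation error. The first term is $o(h^{1-p}/n)=o(h\varepsilon^2)$. By (14), (15) and $s\ge m$, the second has expectation at most $C_\eta(hh'^{2m}+\delta^2h\varepsilon^2)$. Since $h'^m=o(\varepsilon)$, (16) follows.

### Step 5: The rule inside a ball

Using the third subsample, put
$$\widehat G(y)=c_0+(k_B*\bar\tau)(y)+\frac1{n_3}\sum_i\frac{k_B(y-Y_i)\cdot W_i}{\widetilde f(Y_i)}-\Xi(y).$$
Where $|c_0+c\cdot\bar\tau|\le\sqrt\delta\,h$, choose between $a$ and $b$ by the sign of $\widehat G$. Elsewhere in $B$, use the sign of $c_0+c\cdot\bar\tau$, which is correct there by (14).

The error decomposes as
$$v=\widehat G-G=\beta+k_B*r+N_3-N_2.$$
Here $\beta=k_B*\tau-c\cdot\tau$ is deterministic, $N_3$ is the centred part of the sum, and
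$$r=(f/\widetilde f)E(W\mid Y=\cdot)-(\tau-\bar\tau)-\mathbf d\,\widehat\mu.$$
Equations (11) and (14)–(16), with the second moment of $W$, give
$$
\begin{gathered}
E\int_{\mathcal L_H\cap2B}|r|^2\le\{C_\eta\delta^2+o(1)\}h\varepsilon^2,\\
EN_3^2\le\frac{\{1+O(\eta)\}\Psi}{nf_*h_B^p},\qquad E|\nabla N_3|^2\le\frac{C_\eta\varepsilon^2}{h^2}.
\end{gathered}\tag{17}
$$

Near $B$, the zero set of $G$ is a graph $z=\zeta(x)$ with slope at most $3\eta'$. Let $\mathcal X$ be the set of $x$ for which $(x,\zeta(x))$ is within $h$ of $B$. Let $\mathcal Z$ be the strip $\{x\in\mathcal X,\ |z-\zeta(x)|\le h\}$. Fix $H$ so that $\mathcal Z^{Rh_B}\subset\mathcal L_H\cap2B$. Lemma S1, Young's inequality, (16) and (17) yield
$$E\int_{\mathcal Z}|\nabla v|^2\le C_\eta\varepsilon^2/h .$$

Errors occur only where $|G|\le2\sqrt\delta\,h$, and hence only on the segments $|z-\zeta(x)|\le C_\eta\sqrt\delta\,h$. Let $\Omega(x)$ be the oscillation of $v$ on such a segment. By Cauchy–Schwarz, $E\int_{\mathcal X}\Omega^2\le C_\eta\sqrt\delta\,\varepsilon^2$.

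An error requires $|G|\le|v(x,\zeta)|+\Omega$ on one side of the graph, and $|G|\le\Omega$ on the other. The excess risk on the line over $x$ is thus at most
$$\{1+O(\eta)\}\,w\,[\{|v(x,\zeta)|+\Omega\}^2+\Omega^2].$$
The line inequality of Step 2, Young's inequality and (17) bound the expected integral of $(k_B*r)^2$ over the graph by $\{C_\eta\delta^2+o(1)\}\varepsilon^2$. The term $N_2$ contributes $o(\varepsilon^2)$. Since $N_3$ is centred, the expected excess risk in $B$ is at most
$$\{1+O(\eta)\}\,w\Big\{\int_{\mathcal X}\beta(x,\zeta(x))^2dx+\frac{|D_B|\Psi}{nf_*h_B^p}\Big\}+\{C_\eta\sqrt\delta+o(1)\}\varepsilon^2.\tag{18}$$

### Step 6: The bias on a curved boundary

On $\mathcal X\cap\{|x-x_0|\le Rh_B/\eta\}$, the function $\zeta$ varies by at most $\eta''h_B$, where $\eta''=6\eta'R/\eta$. Take $\eta'$ so small that $L\eta''\le\eta^2$ and $\eta''h_B\le h$.

Let $z_0$ be one value of $\zeta$ on this set. Bound $\beta(x,z_0)$ by the first inequality of Lemma S1. Bound $\beta(x,\zeta)-\beta(x,z_0)$ by Cauchy–Schwarz and the second inequality. The integral of $\beta(x,\zeta)^2$ over the set is then at most $\{1+O(\eta)\}h_B^{2m-1}$ times the energy of $\tau$ on
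$$\mathcal Z^{Rh_B}\cap\{|x-x_0|\le(1+\eta)Rh_B/\eta\}.$$
Integrating over $x_0\in\mathbb R^{p-1}$ gives
$$\int_{\mathcal X}\beta(x,\zeta(x))^2dx\le\{1+O(\eta)\}h_B^{2m-1}\int_{\mathcal Z^{Rh_B}}|D^m\tau|^2 .$$

For large $n$, the regions $\mathcal Z^{Rh_B}$ of different balls are disjoint. Combining (7), (10), (13) and (18), the total expected excess risk is at most
$$\{\lambda_*Q+\lambda_*^{-\alpha}\mathcal V+O(\eta)+C_\eta\sqrt\delta+o(1)\}\varepsilon^2 .$$
By (6), this proves the upper bounds in (a) and (b).

Replacing $W$ by $W^\circ$ and omitting $\Xi$ gives the upper bound $\mathcal R(J_{\rm IG})$ at every regular centre. The same construction with $M=0$ and $g=g_0=0$ gives $\mathcal R(J_{\rm CC})$ for CC. ∎

## S5 Proof of Proposition 4

Write $q=g\circ\tau$ and
$$d(\theta,\theta')=\|\tau-\tau'\|_{C^1}+\|q-q'\|_{C^1}+\|f-f'\|_\infty .$$
Consider the rule of Section S4, case (a), built at a centre $\theta'$. Its analysis needs $C^1$ closeness of the links only near the finitely many sets $\tau'(\mathcal N)$. There the posteriors are submersions, and $\nabla q=D\tau^\top\nabla g(\tau)$. Closeness in $d$ therefore implies the required closeness of the links.

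The other inputs are (10) and a bound on $\|f\|_{C^m}$, the latter entering only $o(1)$ terms. Both hold on $\mathcal P_\delta(\theta_0)$ for any centre $\theta_0$. Moreover, if $\theta_0$ is sufficiently $d$-close to $\theta'$, its decision boundary crosses the same balls with nearly the same integrand. Its value of $\mathcal V$ is then at least that of $\theta'$, up to an arbitrarily small error.

Hence each centre $\theta'$ has a radius $\delta'>0$ and a sequence of rules that attain the asserted bound at every centre $\theta_0$ with $d(\theta_0,\theta')<\delta'$. By separability, countably many balls $\{d(\cdot,\theta_i)<\delta_i/4\}$ cover the centres under consideration.

Set aside $n/\log n$ observations. On a grid of mesh about $1/\log n$, form cellwise linear fits of $\tau$ and $q$ and a histogram of $f$. Call the result $\widehat\theta$, and take its derivatives cellwise. The argument for (11) gives $d(\widehat\theta,\theta_0)\le C(\theta_0)\delta+o(1)$ with probability $1-O(n^{-2})$, uniformly over $\mathcal P_\delta(\theta_0)$.

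Select the first $i$ with $d(\widehat\theta,\theta_i)<\delta_i/2$, or $i=1$ if there is none. Apply its rule to the remaining observations. Some $i_0$ satisfies $d(\theta_0,\theta_{i_0})<\delta_{i_0}/4$. Take $\delta$ small relative to $\min_{i\le i_0}\delta_i$. Then, with probability $1-O(n^{-2})$, the selected index satisfies $i\le i_0$ and $d(\theta_0,\theta_i)<\delta_i$. Each of these finitely many rules attains the bound. ∎

## S6 Proofs of Theorems 1 and 2 and Corollary 5

*Theorem 1.* For $K=2$, regularity implies that $D\tau_0$ has rank one on $\Gamma$, so Theorem 3(a) applies. The posterior equals $(t,1-t)$ throughout $\Gamma$, and there $J_{\rm PC}=e(t)J_{\rm CC}$. Homogeneity of $\Psi$ gives $\mathrm{ARE}=\mathcal V(J_{\rm CC})/\mathcal V(J_{\rm PC})=e(t)$. ∎

*Theorem 2.* At a maximizer, $g_0'=0$, so $e=1-g_0<1$. If $e\le1$ throughout a neighbourhood of an endpoint, then $|(\log g_0)'|\le\{t(1-t)\}^{-1/2}$ there. The right side is integrable, so $\log g_0$ is bounded. This contradicts $g_0\to0$.

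For the logistic link, $g_0'=2\xi_1r\,g_0(1-g_0)/\{t(1-t)\}$ and $\{t(1-t)\}^{-1}=4\cosh^2(r/2)$. Hence $e-1$ has the sign of the left side of (3) minus one. That side increases strictly from zero to infinity in $|r|$. ∎

*Corollary 5.* On $\Gamma_{ab}$ we have $t_a=t_b$ and $c_{ab}=e_b-e_a$. The transposition of $a$ and $b$ commutes with all three information forms, and its $(-1)$-eigenspace is spanned by $c_{ab}$. Thus $c_{ab}$ is an eigenvector of each form. Symmetry also gives $\nabla g_0\cdot c_{ab}=0$, so its eigenvalues for $J_{\rm PC}$ and $J_{\rm IG}$ coincide.

If $\Sigma c=\sigma c$, projecting $\kappa$ onto $c$ in (4) preserves the constraint and does not increase the objective. Hence $\Psi(c,\Sigma)=\sigma\Psi(c,I)$. It follows that $\mathcal V(J_{\rm PC})=\mathcal V(J_{\rm IG})>\mathcal V(J_{\rm CC})$, and the two general bounds of Theorem 3 agree. ∎
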